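# The Tractability Frontier of Queries with Additive Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functional aggregate queries with additive inequalities (FAQ-AI) are fixed-parameter tractable. Queries have no free variables, the parameter is the query size, and the relations and the univariate functions in the inequalities are part of the input. The classification holds for every recursively enumerable class of queries, of any arity and with any number of inequalities, assuming FPT ≠ W[1].

For the Boolean semiring we introduce *threaded* tree decompositions. A class is tractable exactly when its threaded submodular width is bounded. This width never exceeds the relaxed submodular width of Abo Khamis et al., and it can be 1 when the relaxed width is arbitrarily large. For exact counting and for the min-plus semiring, a class is tractable exactly when its relaxed submodular width is bounded.

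Both results follow from one structure theorem. It shows that the threaded width is, up to a logarithmic factor, the inverse congestion of a routing by sets of variables that stay connected when any one inequality is removed.

## 1 Introduction

This article asks when a join query with additive inequalities can be answered efficiently. Without inequalities, Marx [15] showed that the Boolean problem is governed by submodular width. Abo Khamis, Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich [1] introduced FAQ-AI to capture inequality joins and several learning tasks over databases. Their algorithms use *relaxed* tree decompositions, in which an inequality may span two adjacent bags.

Relaxation reduces the width by at most a factor of two, so it makes no new class of queries tractable. This leaves two questions. Which other queries are tractable? Are all the remaining ones hard? We answer both.

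### 1.1 Motivating examples

**Example 1.1.** A trip lasts $k$ days and has $k$ legs per day. Relation $R_i$ lists the choices for leg $i$, and each day has a budget:
$$Q()\leftarrow\bigwedge_{i=1}^{k^2}R_i(x_{i-1},x_i)\ \wedge\ \bigwedge_{j=1}^{k}\Big[\sum_{i=(j-1)k}^{jk}\theta^j_i(x_i)\le 0\Big].$$
The relaxed submodular width is at least $(k+1)/4$, because two bags must cover the $k+1$ variables of a day. Yet one sweep answers the query in near-linear time: for each value of $x_i$, keep the least amount spent so far that day. If we add a budget for the whole trip, the family becomes W[1]-hard. ∎

**Example 1.2.** Put a variable with a unary relation at each vertex of a $k\times k$ grid, and an inequality $\theta^e_u(x_u)+\theta^e_v(x_v)\le0$ on each edge $e=uv$. The join is a Cartesian product, and no two inequalities share two variables. The family is nevertheless W[1]-hard, much like Grid Tiling with $\le$ [16]. ∎

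Thus neither the size nor the number of the inequalities decides the complexity. What matters is how they form cycles with each other and with the join.

### 1.2 The classification problem

**Definition 1.3 (FAQ-AI [1]).** A *query* $Q$ is a multi-hypergraph $(V,\mathcal E_s\cup\mathcal E_\ell)$ with nonempty edges. The members of $\mathcal E_s$ are *skeleton edges*, and they cover $V$. The members of $\mathcal E_\ell$ are *ligaments*.

An *instance* gives a relation $R_K$ of at most $N$ tuples for each $K\in\mathcal E_s$. It also gives a table $\theta^S_v$ of binary-encoded integers for each $S\in\mathcal E_\ell$ and $v\in S$. An *answer* is a tuple $\mathbf x$ in the join of the $R_K$ such that
$$\sum_{v\in S}\theta^S_v(x_v)\le0\qquad\text{for every }S\in\mathcal E_\ell .$$
The *Boolean problem* asks whether an answer exists. Over a commutative semiring, the tuples of the relations carry weights, and we want the sum over all answers of the product of their weights.

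For a class $\mathcal C$, the input is a query $Q\in\mathcal C$ together with an instance, and the parameter is the size of $Q$. See [10] for the parameterized complexity classes.

The notation $\tilde O$ hides a factor $f(Q)(\log N)^{f(Q)}$ with $f$ computable, and charges unit cost for arithmetic and semiring operations. Such a factor is at most $f'(Q)N$ for a computable $f'$. Hence a uniform $\tilde O(N^w)$ algorithm with bounded $w$ is fixed-parameter tractable (FPT).

### 1.3 Our contributions

**Answering FAQ-AI over the Boolean semiring.** We let an inequality run through many bags, provided that the incidences between inequalities and tree edges form a forest. This gives the *threaded submodular width* $\mathsf{tsubw}$, and an algorithm with that exponent for deciding, listing and approximately counting answers (Theorem 3.3).

Our main result is the converse. Every recursively enumerable class of unbounded threaded width is W[1]-hard (Theorem 4.3). Quantitatively, a query of width $w$ simulates every join of at most $c\,w/\log(2w)$ binary relations with a fixed polynomial blow-up, for an absolute constant $c>0$ (Theorem 4.2).

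**A structure theorem.** Call a set of variables *tied* if it is connected and stays connected when any one ligament is removed. Inequalities can force all variables of a tied set to agree on a value. We prove that a query without good threaded decompositions supports a low-congestion routing by tied sets (Theorem 3.6). Ordinary flows do not suffice for this. In Example 1.1 a large flow passes through a single inequality, and the query is easy.

**Answering FAQ-AI over an arbitrary semiring.** The relaxed width of $Q$ turns out to equal the threaded width of $Q$ with one extra inequality on all variables. We deduce that bounded relaxed submodular width gives FPT evaluation over every commutative semiring. On all other recursively enumerable classes, counting is #W[1]-hard and min-plus evaluation is W[1]-hard (Theorem 4.5).

**Applications to relational Machine Learning.** Consider a recursively enumerable class of feature extraction queries. Unless FPT = W[1], an exact $k$-means step or hinge-loss gradient is FPT only if the join itself has polynomial size (Theorem 5.1).

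### 1.4 Related work

Wang and Yi [21] evaluate acyclic joins with comparisons in near-linear time when the comparisons, viewed as paths in the join tree, are Berge-acyclic. Our forest condition is their condition with subtrees in place of paths. Our algorithm combines their leaf elimination with min-plus dynamic programming and PANDA [3]. The main new point is that this combination covers every tractable class.

Earlier hardness results concern particular families. They include acyclic queries with comparisons [18] and aggregates with two additive inequalities; with one inequality there is an approximation scheme [2]. The lower bound in [1] also treats one family. It rests on the $k$-SUM hypothesis, which has since been refuted for odd $k$ [4, 6].

For queries without ligaments, Theorem 4.3 is Marx's dichotomy [15] in the W[1]-hardness form proved by Lanzinger [12]. We adapt several known ideas:

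- From Marx [15] come the cost of an ordered list of variables, its dyadic rounding, and the use of maximality to find heavily loaded edges.
- From Lanzinger [12] comes the splitting of values into digits to obtain an FPT reduction.
- From graph algorithms come product flows [8, 13], region growing [13] (see [11] for hypergraphs), random intermediate terminals [20], and the recursive construction of tree decompositions [19].

We prove the versions that we need.

## 2 Preliminaries

### 2.1 Tree decompositions and polymatroids

A *tree decomposition* (TD) of $Q$ is a tree $T$ with bags $\chi(t)\subseteq V$. Each skeleton edge must lie in a bag, and the nodes whose bags contain a variable $v$ must form a subtree $T_v$. We impose no condition on ligaments. A TD is *relaxed* if each ligament is covered by one bag or by two adjacent bags.

A *polymatroid* is a monotone function $h:2^V\to\mathbb R_+$ with $h(\emptyset)=0$ and
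$$h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y).$$
An *$\mathcal E_s$-polymatroid* [1] needs this inequality only when $X\cap Y$ lies in a skeleton edge. We call $h$ *edge-dominated* if $h(K)\le1$ for all $K\in\mathcal E_s$. The *width* of a family $\mathcal T$ of TDs is
$$\max_h\ \min_{(T,\chi)\in\mathcal T}\ \max_{t}\ h(\chi(t)),$$
where $h$ ranges over edge-dominated polymatroids. It is at least 1.

The *relaxed submodular width* $\mathsf{subw}_\ell(Q)$ is the width of the family of relaxed TDs. Letting $h$ range over edge-dominated $\mathcal E_s$-polymatroids gives the larger parameter $\#\mathsf{subw}_\ell(Q)$.

### 2.2 PANDA and #PANDA

**Theorem 2.1** ([3]; see [1, Section 3.2.2]). *Let $\mathcal T$ be a finite family of TDs of width $w$. In time $\tilde O(N^w)$ one can compute a relation for every bag of every member of $\mathcal T$, such that the skeleton join is the union, over $\mathcal T$, of the joins of the bag relations.*

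**Theorem 2.2** ([1, Section 3.3]). *Over any commutative semiring, $Q$ can be evaluated in time $\tilde O(N^{\#\mathsf{subw}_\ell(Q)})$.*

Both algorithms are uniform in $Q$.

### 2.3 Range searching and approximate counting

In fixed dimension, $M$ weighted points can be preprocessed in time $\tilde O(M)$ for orthogonal range queries [7]. A query finds the least weight in a box in polylogarithmic time, or lists the points in the box in polylogarithmic time per point.

**Theorem 2.3** ([9]). *Suppose a $k$-uniform hypergraph on $n$ vertices is given by an oracle that says, for disjoint sets $X_1,\dots,X_k$, whether some edge has a vertex in each. With probability $2/3$, its number of edges can be estimated within a factor $1\pm\varepsilon$ using $\varepsilon^{-2}(k\log n)^{O(k)}$ calls and $n\varepsilon^{-2}(k\log n)^{O(k)}$ further time.*

## 3 Threaded tree decompositions and tied sets

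### 3.1 Threaded tree decompositions

**Definition 3.1.** An edge $e$ of a TD *cuts* a ligament $S$ if there are $u,v\in S$ such that $T_u$ and $T_v$ lie in different components of $T-e$. The *cut graph* is the bipartite graph that joins each tree edge to the ligaments it cuts. A TD is *threaded* if its cut graph is a forest. The width of the family of threaded TDs is $\mathsf{tsubw}(Q)$.

In Example 1.1, each edge of the path of bags $\{x_{i-1},x_i\}$ cuts at most one daily budget. So the threaded width is 1.

Let $Q^+$ be $Q$ with one additional ligament equal to $V$.

**Lemma 3.2.** *The edges that cut a ligament $S$ are exactly the edges of a subtree $T_S$ whose bags cover $S$. Moreover,*
$$\mathsf{tsubw}(Q)\le\mathsf{subw}_\ell(Q)=\mathsf{tsubw}(Q^+).$$

*Proof.* Let $T_S$ be a minimal subtree whose bags cover $S$. An edge outside $T_S$ has all of $T_S$ on one side, so it does not cut $S$. An edge $e$ of $T_S$ has a leaf of $T_S$ on each side. By minimality, each such leaf holds a variable of $S$ that occurs in no other bag of $T_S$. These two variables show that $e$ cuts $S$.

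Hence a TD is relaxed exactly when every ligament is cut at most once. In that case its cut graph is a forest, both for $Q$ and for $Q^+$. Conversely, if two edges cut a ligament $S$ of $Q$, they also cut the new ligament, which gives a cycle in the cut graph for $Q^+$. ∎

**Theorem 3.3.** *Let $w=\mathsf{tsubw}(Q)$. The Boolean problem can be solved in time $\tilde O(N^w)$. All $\mathrm{OUT}$ answers can be listed in time $\tilde O(N^w+\mathrm{OUT})$. Their number can be estimated within $1\pm\varepsilon$, with probability $2/3$, in time $\tilde O(\varepsilon^{-2}N^w)$.*

*Proof.* Contracting a bag into an adjacent bag that contains it only removes a vertex from the cut graph. So we may restrict attention to threaded TDs with at most $|V|$ nodes, and apply Theorem 2.1 to these. It remains to process one threaded TD with bag relations $\Phi_t$ in near-linear time.

By Lemma 3.2, inequality $S$ can be written as $\sum_{t\in T_S}g_{S,t}\le0$, where $g_{S,t}$ is a function on $\Phi_t$. We use induction on $T$ for all systems of this form in which the incidence graph between tree edges and subtrees $T_S$ is a forest. Inequalities whose subtree is a single node are enforced by filtering and then dropped. This settles the base case. Call any other inequality *short* if its subtree has one edge, and *long* otherwise.

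We claim that some leaf edge lies in at most one long subtree. This is clear if $T$ has one edge. Otherwise, choose an internal node $p$ with at most one non-leaf neighbor. A long subtree that contains a leaf edge at $p$ contains a second edge at $p$. Restrict the incidence graph to these subtrees and the edges at $p$. If the claim fails, this restriction has an edge but at most one vertex of degree less than two. That is impossible in a forest.

Let $tp$ be such an edge, with $t$ a leaf. For $y\in\Phi_p$, consider the tuples of $\Phi_t$ that agree with $y$ and satisfy the short inequalities on $tp$. After grouping $\Phi_t$ by the shared variables, these tuples form an orthogonal range in the coordinates $g_{S,t}$. Delete $y$ if the range is empty. If a long inequality $S$ uses $tp$, add the minimum of $g_{S,t}$ over the range to $g_{S,p}(y)$. Then remove $t$ and the short inequalities on $tp$.

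The answers of the smaller system are exactly the projections of the old answers. This proves the first claim. Each of them has at least one extension, and one range query lists all its extensions. This proves the second claim, since each answer is produced at most once per TD.

For the third claim, view answers as hyperedges on the pairs (variable, value). An oracle call in Theorem 2.3 amounts to $|V|!$ Boolean instances with restricted domains. ∎

### 3.2 Tied sets and routings

Let $G$ be the graph whose nodes are the variables and one *ligament node* $z_S$ for each $S\in\mathcal E_\ell$. Two variables are adjacent if they share a skeleton edge. The neighbors of $z_S$ are the variables of $S$. In particular, no two ligament nodes are adjacent.

**Definition 3.4.** A nonempty set $X\subseteq V$ is *connected* if any two of its members are joined by a path of $G$ whose variables all lie in $X$. It is *tied* if it is connected and stays connected when any one ligament node is deleted.

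We use two facts.

- **(T1)** The union of two intersecting tied sets is tied.
- **(T2)** If two paths between variables $a$ and $b$ share no ligament node, their variables form a tied set.

The first is immediate. For the second, deleting a ligament node leaves one path intact, and each piece of the other contains $a$ or $b$.

**Definition 3.5.** A *routing* is a random triple $(a,b,X)$, where $a,b$ are independent, identically distributed members of $V$ and $X$ is a tied set containing both. Its *congestion* is $\max_{K\in\mathcal E_s}\Pr[X\cap K\ne\emptyset]$. The *routing number* $\lambda(Q)$ is the inverse of the least congestion.

The minimum exists by compactness, and $1\le\lambda(Q)\le|\mathcal E_s|$. We write $\lambda$ for $\lambda(Q)$.

In Example 1.1 the tied sets are the intervals of consecutive variables, so $\lambda\le2$. Once the overall budget is added, every nonempty subset of a day is tied. Taking $a,b$ uniformly from one day and $X=\{a,b\}$ then gives $\lambda\ge(k+1)/4$.

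**Theorem 3.6 (Structure theorem).** *For every query $Q$:*

*(a) $\mathsf{tsubw}(Q)\ge\lambda/2$.*

*(b) For every edge-dominated $\mathcal E_s$-polymatroid $h$, there is a TD in which each edge cuts at most one ligament and each bag has $h$-value $O(\lambda\log(2\lambda))$.*

*In particular, $\mathsf{tsubw}(Q)=O(\lambda\log(2\lambda))$. The constants are absolute.*

*Proof of (a).* Take an optimal routing, and let $\mu$ be the law of $a$. Then $h(Y)=\lambda\Pr[X\cap Y\neq\emptyset]$ is an edge-dominated polymatroid. Consider any threaded TD. For an edge $e$ at a node $t$, the *branch* of $e$ is the set of variables that occur only beyond $e$. Place the mass of each variable at some node that contains it, and let $t$ be a centroid. Every branch at $t$ then has mass at most $1/2$.

Suppose that $X$ avoids $\chi(t)$ and that $a,b$ lie in the branches of different edges $e,e'$. A path with variables in $X$ can change branches only at a ligament node, and the edges of both branches then cut that ligament. So each such $a$–$b$ path gives a walk from $e$ to $e'$ in the cut graph, using only ligaments on the path. The cut graph is a forest, so some ligament lies on all these walks. This contradicts the fact that $X$ is tied.

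Hence $X$ meets $\chi(t)$ unless $a$ and $b$ share a branch, which happens with probability at most $1/2$. Thus $h(\chi(t))\ge\lambda/2$. ∎

The rest of this section proves (b). Fix $h$.

### 3.3 Rounding fractional separators

Write $h(v\mid Y)=h(Y\cup\{v\})-h(Y)$. If $Y'\subseteq Y$ and $Y'$ lies in a skeleton edge, then $h(v\mid Y)\le h(v\mid Y')$. For a list $\pi=(v_1,\dots,v_r)$ of distinct variables, define
$$m_\pi(v_i)=\min_{K\in\mathcal E_s:\ v_i\in K}h\big(v_i\mid K\cap\{v_1,\dots,v_{i-1}\}\big),$$
and give unlisted variables weight zero. Here and below, weights on nodes extend to sets by summation.

The weight of $v_i$ depends only on its set of earlier neighbors, and it cannot increase when that set grows. Telescoping inside a skeleton edge $K$ gives $m_\pi(K)\le h(K)\le1$.

The *cost* $c(X)$ of $X\subseteq V$ is the least value of $m_\pi(V)$ over lists that contain $X$.

**Lemma 3.7.** *The cost is monotone and subadditive, $c(\{v\})\le1$, and $h(X)\le c(X)$. Further, let $\pi$ contain $W$, and let $X,D\subseteq V$ be such that every variable adjacent to $D$ lies in $D\cup X$. Then*
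$$c\big(X\cup(W\cap D)\big)\le c(X)+m_\pi(D).\tag{1}$$

*Proof.* Monotonicity and the singleton bound are immediate. Summing $h(v_i\mid\{v_1,\dots,v_{i-1}\})\le m_\pi(v_i)$ gives $h\le c$. For subadditivity, concatenate two optimal lists and drop repetitions.

For (1), take an optimal list for $X$. Append the members of $\pi$ that lie in $D$ and are not yet listed, in their order in $\pi$. Each appended variable is preceded by all its earlier neighbors in $\pi$. ∎

For a set $U$ of nodes of $G$, put $c(U)=c(U\cap V)+\lambda|U\setminus V|$.

A *weighting* $s$ assigns nonnegative numbers $s_K$ to skeleton edges and $s_S$ to ligaments. Its total is $|s|$. It defines lengths of nodes and volumes of node sets:
$$\operatorname{len}(v)=\sum_{K\ni v}s_K,\qquad \operatorname{len}(z_S)=\frac{s_S}{\lambda},\qquad \operatorname{vol}(B)=\sum_{K\cap B\ne\emptyset}s_K+\sum_{z_S\in B}s_S .$$
The length of a path is the sum of the lengths of all its nodes, including both ends. For a list $\pi$ of variables from $B$, the bound $m_\pi(K)\le1$ gives
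$$\sum_v m_\pi(v)\operatorname{len}(v)\le\sum_{K\cap B\ne\emptyset}s_K.\tag{2}$$

**Lemma 3.8.** *Let $d:B\to\mathbb R$ satisfy $|d(u)-d(v)|\le\max(\operatorname{len}(u),\operatorname{len}(v))$ for adjacent $u,v\in B$. Let $U_t=\{u\in B: d(u)-\operatorname{len}(u)<t\le d(u)\}$. Then*
$$\int_{\mathbb R} c(U_t)\,dt\le28\operatorname{vol}(B).$$

*Proof.* A ligament node $z_S\in B$ contributes exactly $s_S$, and nodes of length zero are in no $U_t$. A variable $v\in B$ of positive length has *class* $j$ if $2^{j-1}<\operatorname{len}(v)\le2^j$. Its *cell* is $\lfloor d(v)/2^j\rfloor$. Let $\pi$ list these variables by decreasing class, with even cells before odd cells within each class.

A *chain* is a sequence of listed variables, each an earlier neighbor of its predecessor. Classes do not decrease along a chain. Adjacent variables of one class lie in equal or consecutive cells. So within class $i$ a chain changes cell at most once, from odd to even, and $d$ changes by at most $2\cdot2^i$. The step that enters class $i$ changes $d$ by at most $2^i$.

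If a chain starts in $U_t$ and ends at a variable $u$ of class $j$, it follows that
$$|t-d(u)|\le2^j+\sum_{i\le j}3\cdot2^i=7\cdot2^j<14\operatorname{len}(u).$$
Let $\bar U_t$ be the set of ends of such chains. It contains $U_t\cap V$ and is closed under taking earlier neighbors, so $c(U_t\cap V)\le m_\pi(\bar U_t)$. Each $u$ belongs to $\bar U_t$ only for $t$ in an interval of length $28\operatorname{len}(u)$. Now integrate and use (2). ∎

Distances from a node, within a connected induced subgraph, satisfy the hypothesis on $d$.

**Lemma 3.9.** *If $|s|=\Lambda\ge2$, there is a node set $U$ with $c(U)=O(\Lambda\log\Lambda)$ such that each component of $G-U$ lies within distance $1/2$ of a single node of $G$.*

*Proof.* Let $\tau=1/(64\log_2\Lambda)$ and $I=\lceil\log_2(2\Lambda/\tau)\rceil$. Then $2(I+1)\tau\le1/2$. First move all nodes longer than $\tau$ into $U$. By (2), they cost at most $\Lambda/\tau$.

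While nodes remain, pick one of them, $r$. Let $d$ be the distance from $r$ in the remaining graph, and let $B(t)=\{u:d(u)\le t\}$. If $B(1/2)$ is the whole component of $r$, declare it a *region* and remove it.

Otherwise, take a chordless shortest path from $r$ that leaves $B(1/2)$. It has a prefix of length in $(\tau,2\tau]$. A skeleton edge contains at most two nodes of this prefix, so $\operatorname{vol}(B(2\tau))\ge\tau/2$. All volumes are at most $\Lambda$, so some $i\in\{1,\dots,I\}$ satisfies
$$\operatorname{vol}\big(B(2(i+1)\tau)\big)\le2\operatorname{vol}\big(B(2i\tau)\big).$$
Apply Lemma 3.8 to the larger ball. It yields $t\in(2i\tau,(2i+1)\tau]$ with $c(U_t)\le56\operatorname{vol}(A)/\tau$, where $A=\{u:d(u)<t\}$. Every remaining neighbor of $A$ outside $A$ belongs to $U_t$. Declare $A$ a region, add $U_t$ to $U$, and remove both.

Regions are disjoint and pairwise nonadjacent, so their volumes sum to at most $\Lambda$. Thus $c(U)\le57\Lambda/\tau$. Each component of $G-U$ lies in a region. ∎

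### 3.4 Separators from the routing number

The next two lemmas turn ordinary flows into routings by tied sets. The first treats a flow between two ligaments.

**Lemma 3.10.** *Any two distinct ligament nodes $z,z'$ are separated by a set of variables of cost at most $56\lambda$.*

*Proof.* Assume that a $z$–$z'$ path exists. Take any distribution on such paths, and draw $P,P'$ from it independently. Let $a,b$ be their first variables. If $a=b$, let $X=\{a\}$. Otherwise $(P\cup P')-z$ contains an $a$–$b$ path; let $X$ be its set of variables. This path shares no ligament node with the path $a,z,b$, so $X$ is tied by (T2).

This routing has congestion at least $1/\lambda$. Hence $P$ meets some skeleton edge with probability at least $1/(2\lambda)$. By the minimax theorem, there is a weighting of total $2\lambda$, zero on ligaments, under which every $z$–$z'$ path has length at least 1.

Apply Lemma 3.8 to the component of $z$, with $d$ the distance from $z$. For $t\in(0,1]$, the set $U_t$ consists of variables, and it contains the first node with $d\ge t$ on every $z$–$z'$ path. For some such $t$ it costs at most $56\lambda$. ∎

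The second lemma treats a flow that uses no ligament heavily. The difficulty is that each terminal may be attached to the rest of the graph by a single ligament. Then no tied set contains two terminals, and we have to find new ones.

**Lemma 3.11.** *There is $\beta=O(\lambda\log(2\lambda))$ with the following property. For every probability distribution $\mu$ on $V$, some node set $U$ with $c(U)\le\beta$ leaves only components of $\mu$-mass less than $0.9$.*

*Proof.* Let $\Lambda=1000\lambda$, and let $\beta$ be the bound from Lemma 3.9. Suppose that the claim fails for $\mu$. We construct a routing of congestion less than $1/\lambda$.

*Step 1: a flow.* A *fan* consists of a center node $r$, a set $C\subseteq V$ with $\mu(C)\ge0.9$, and a path $P_b$ from $r$ to each $b\in C$. Its *load* is $f(u)=\mu\{b\in C:u\in P_b\}$. We require $f(u)\le1/2$ for all $u\ne r$.

Let $|s|=\Lambda$. The set from Lemma 3.9 leaves a component of mass at least $0.9$. Its variables $C$ are reached by a shortest-path tree whose root paths have length at most $1/2$. Let $r$ be a deepest node whose subtree contains a part of $C$ of mass more than $1/2$. The tree paths from $r$ to $C$ form a fan. They have length at most 1, so
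$$\sum_Ks_Kf(K)+\frac1\lambda\sum_Ss_Sf(z_S)=\sum_u\operatorname{len}(u)f(u)\le1.$$
There are finitely many fans. By the minimax theorem, some distribution on fans has an expected load $\bar f$ with
$$\bar f(K)\le\frac1{1000\lambda}\quad(K\in\mathcal E_s),\qquad\bar f(z_S)\le\frac1{1000}\quad(S\in\mathcal E_\ell).\tag{3}$$

*Step 2: new terminals.* An *anchor* is a pair $(a,g)$, with $a\in V$ and $g:V\to\mathbb R_+$, that has the following property. Whenever $Y\subseteq V$ has $g(Y)<1$ and $Z$ consists of at most one ligament node, $a$ lies in a component of $G-Y-Z$ of mass more than $1/2$.

Draw two independent fans, with centers $r_1,r_2$, sets $C_1,C_2$ and loads $f_1,f_2$. A center has load at least $0.9$. By (3), the two centers are therefore the same ligament node with probability at most $1/900$. Condition on this not happening.

Draw $b$ from $\mu$ conditioned on $C_1\cap C_2$, a set of mass at least $0.8$. The union of the two fan paths to $b$ contains an $r_1$–$r_2$ path $P$. This path contains a variable $a$, because it is not a single ligament node and ligament nodes are nonadjacent. On variables, define
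$$g=\mathbf 1_P+10(f_1+f_2+\bar f).$$
Given the fans, $v$ lies on $P$ with probability at most $(f_1(v)+f_2(v))/0.8$. Hence
$$\mathbb E\,g(K)\le\Big(\tfrac{900}{899}\cdot22.5+10\Big)\bar f(K)\le\frac{33}{1000\lambda}.\tag{4}$$

We check that $(a,g)$ is an anchor. Let $Y,Z$ be as in the definition. Then $Y$ misses $P$, and each of $f_1(Y),f_2(Y),\bar f(Y)$ is less than $0.1$. One of the two subpaths of $P$ from $a$ to its ends avoids $Z$, say the one to $r_1$. Then $r_1\notin Z$, so $f_1(Z)\le1/2$. The component of $a$ therefore has mass more than $0.9-0.1-0.5=0.3$.

Also $\bar f(Y\cup Z)<0.101$, so some fan has load less than $0.101$ on $Y\cup Z$. Its surviving paths lie in a component of mass more than $0.79$. Since $0.3+0.79>1$, this is the component of $a$.

*Step 3: the routing.* Draw two independent anchors $(a,g)$ and $(a',g')$ in this way. Give each variable $v$ capacity $2g(v)+2g'(v)$, and give each ligament node capacity 1.

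Consider a node set that meets all $a$–$a'$ paths, possibly at an end. If it contains two ligament nodes, its capacity is at least 2. Otherwise its set $Y$ of variables has $g(Y)+g'(Y)\ge1$, because two components of mass more than $1/2$ must coincide. Again its capacity is at least 2.

So there is an $a$–$a'$ flow of value 2. By integrality of flow polytopes, it is an average of integral flows of value 2 that use each ligament node at most once. Each of these contains two paths as in (T2). We obtain a random tied set $X\ni a,a'$ with
$$\Pr[v\in X]\le2g(v)+2g'(v).$$
By (4), the routing $(a,a',X)$ has congestion at most $132/(1000\lambda)<1/\lambda$, a contradiction. ∎

### 3.5 Building the decomposition

*Proof of Theorem 3.6(b).* Let $\gamma=57(\beta+\lambda)$. For a node set $C$, let $\partial C$ be the set of its neighbors outside $C$. Call $C$ *admissible* if $G[C]$ is connected, $\partial C$ contains at most one ligament node, and $c(\partial C\cap V)\le10\gamma$.

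We show by induction on $|C|$ that, for admissible $C$, the graph $G[C\cup\partial C]$ has a rooted tree decomposition such that:

1. the root bag contains $\partial C$;
2. each bag has variables of cost at most $11\gamma$, and at most $\beta/\lambda+2$ ligament nodes;
3. adjacent bags share at most one ligament node.

Let $W=\partial C\cap V$, and let $\pi$ be an optimal list for $W$. Apply Lemma 3.11 to $\mu=m_\pi/c(W)$, or to any $\mu$ if $c(W)=0$. Add one node of $C$ to the resulting set, and call the result $U$. Then $c(U)\le\beta+\lambda$, and every component of $G-U$ has $m_\pi$-weight at most $9\gamma$.

Let $Z$ be the set of ligament nodes in $U\cup\partial C$, so $|Z|\le\beta/\lambda+2$. Start with $Y=\emptyset$. While two nodes of $Z$ lie in one component of $G-Y$, add to $Y$ their separator from Lemma 3.10. Each step increases the number of components that meet $Z$, so there are at most $\beta/\lambda+1$ steps. Therefore $X=(U\cap V)\cup Y$ has cost at most $\gamma$.

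Take $\partial C\cup(C\cap(X\cup Z))$ as the root bag. It satisfies conditions 1 and 2. Let $C'$ be a component of $G[C]-X-Z$. It is smaller than $C$, and $\partial C'$ lies in the root bag. We check that $C'$ is admissible.

The ligament nodes of $\partial C'$ lie in $Z$. Two of them would be joined through $C'$ in $G-Y$, so there is at most one. Next, $C'$ lies in one component of $G-U$. Let $D$ be the set of variables of that component. Then $\partial C'\cap V\subseteq X\cup(W\cap D)$, and every variable adjacent to $D$ lies in $D\cup X$. By (1),
$$c(\partial C'\cap V)\le\gamma+9\gamma .$$

Attach the decomposition for each $C'$ below the root. Its root bag meets ours exactly in $\partial C'$, so condition 3 holds. This completes the induction.

The components of $G$ are admissible. Join their decompositions into one tree, and erase the ligament nodes. Skeleton edges are cliques of $G$, so the result is a TD of $Q$. By Lemma 3.7, its bags have $h$-value at most $11\gamma$.

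Finally, suppose that an edge $e$ cuts $S$, as witnessed by $u,v\in S$. Before erasure, $z_S$ shared a bag with $u$ and a bag with $v$, so it lay in the bags at both ends of $e$. By condition 3, $e$ cuts at most one ligament. ∎

## 4 The dichotomies

### 4.1 Simulating graph queries

A routing may spread its terminals thinly, whereas a constraint has to be checked inside a single relation. We first use optimality to find many skeleton edges that can serve as terminals.

**Lemma 4.1.** *Let $H$ be a multigraph of maximum degree at most 4 on vertices $1,\dots,k$, where $k\le\lambda/8$. There are distinct skeleton edges $K_1,\dots,K_k$ and an integer $D\ge1$ with the following property. Each edge $ij$ of $H$ can be assigned $D$ tied sets, each meeting both $K_i$ and $K_j$, so that every skeleton edge meets at most $73D$ of the assigned sets, counted with multiplicity.*

*Proof.* Take an optimal routing $(a,b,X)$, and let $\mu$ be the law of $a$. Choose $K_1,K_2,\dots$ greedily, as long as the event
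$$A_i=\{X\text{ meets }K_i\text{ but none of }K_1,\dots,K_{i-1}\}$$
can be made to have probability at least $1/(9\lambda)$.

Suppose the process stops after at most $\lambda/8$ steps. Say that $X$ *survives* if it meets no chosen edge. It fails to survive with probability at most $1/8$. For every $K$, it survives and meets $K$ with probability less than $1/(9\lambda)$. Call a value of $a$ *good* if the conditional probability of failure is at most $1/4$. The good values have mass at least $1/2$.

Draw $a,a'$ independently from $\mu$ conditioned on being good. Draw $b\sim\mu$, and draw $X,X'$ from the routing given $(a,b)$ and $(a',b)$. For each fixed $a,a'$, condition on both sets surviving, an event of probability at least $1/2$. By (T1), $(a,a',X\cup X')$ is a routing. Its congestion is at most $2\cdot2\cdot2/(9\lambda)<1/\lambda$, a contradiction. So the process yields at least $k$ edges.

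For an edge $ij$ of $H$, draw a triple from the routing given $A_i$. Keep its first terminal $a_i$ and its set $X_i$, and do the same for $j$. Draw a fresh $b\sim\mu$. Then draw $X_i',X_j'$ from the routing given $(a_i,b)$ and $(a_j,b)$. By (T1), the set
$$X_i\cup X_i'\cup X_j'\cup X_j$$
is tied, and it meets $K_i$ and $K_j$.

The events $A_i$ are disjoint and each has probability at least $1/(9\lambda)$. So the conditional laws given $A_1,\dots,A_k$ sum to at most $9\lambda$ times the law of the routing. In particular, the laws of the $a_i$ sum to at most $9\lambda\mu$. For every $K$, it follows that
$$\sum_i\Pr[X_i\cap K\ne\emptyset]\le9,\qquad\sum_i\Pr[X_i'\cap K\ne\emptyset]\le9 .$$
With one sample per edge of $H$, the expected number of sets that meet $K$ is thus at most $4\cdot18=72$. Now take $D$ independent samples per edge. For large $D$, the law of large numbers gives the bound $73D$ for all $K$ at once, with positive probability. ∎

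A *graph query* is a Boolean join of binary relations.

**Theorem 4.2.** *Let $P$ be a graph query with at most $\lambda(Q)/8$ atoms. In time $\tilde O(N^{73})$, an instance of $P$ with relations of size at most $N$ can be turned into an equivalent Boolean instance of $Q$. The new relations have $O(N^{73})$ tuples and the integers have $O(\log N)$ bits, with constants depending on $Q$.*

By Theorem 3.6, $\lambda(Q)=\Omega(w/\log(2w))$ for $w=\mathsf{tsubw}(Q)$.

*Proof.* Let $H$ have the atoms of $P$ as vertices. For each variable $y$ of $P$, join the atoms containing $y$ by a path whose edges are labeled $y$. Apply Lemma 4.1, and treat repeated sets as distinct.

Let $q=\lceil N^{1/D}\rceil$, where we may assume $N\ge2$. Each $y$ has at most $N$ relevant values. Encode them by strings of $D$ digits from $\{0,\dots,q-1\}$. The $D$ sets assigned to an edge labeled $y$ will carry these digits.

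*Relations.* A value of $v\in V$ consists of one digit $d_X(v)$ for each assigned set $X\ni v$. Relation $R_K$ requires that, for each $X$, all variables of $X\cap K$ have the same digit $d_X$. Hence
$$|R_K|\le q^{73D}\le2^{73D}N^{73}.$$
Each set assigned to an edge at atom $i$ meets $K_i$. So a tuple of $R_{K_i}$ spells a string for each such edge. We also require that some tuple of atom $i$ agrees with all these strings.

*Inequalities.* Number all pairs $(X,\Gamma)$, where $\Gamma$ is an oriented simple cycle of $G$ whose variables lie in $X$. For the pair numbered $j$, and for each ligament node $z_S$ on $\Gamma$ with predecessor $u$ and successor $v$, add the term
$$q^j\big(d_X(u)-d_X(v)\big)\tag{5}$$
to the left side $L_S$ of inequality $S$. Then $L_S$ is a sum of univariate functions with $O(\log N)$-bit values.

*Correctness.* Take a tuple of the skeleton join. Adjacent variables of $X$ have the same digit $d_X$, so the terms (5) of each cycle telescope. Therefore
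$$\sum_{S\in\mathcal E_\ell}L_S=0.\tag{6}$$
If the tuple is an answer, all $L_S\le0$, and so all $L_S=0$. Each $j$ occurs at most once in $L_S$, with a coefficient of absolute value less than $q$. A lowest nonzero coefficient would have to be divisible by $q$. Hence every term (5) vanishes.

Let $u,v\in X\cap S$ be distinct. Since $X$ is tied, some $u$–$v$ path with variables in $X$ avoids $z_S$. Together with $z_S$ it forms one of our cycles, so $d_X(u)=d_X(v)$. Since $X$ is connected, $d_X$ is constant on $X$.

Thus the atoms agree on their shared variables, and $P$ has an answer. Conversely, an answer of $P$ defines digits that are constant on every $X$. These satisfy all relations and make every $L_S$ zero. ∎

### 4.2 FAQ-AI on the Boolean semiring

**Theorem 4.3.** *Let $\mathcal C$ be a recursively enumerable class of queries. If $\mathsf{tsubw}$ is bounded on $\mathcal C$, the Boolean problem for $\mathcal C$ is FPT. Otherwise it is W[1]-hard.*

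*Proof.* The first part is Theorem 3.3. If the width is unbounded, so is $\lambda$, by Theorem 3.6.

The W[1]-hard multicolored $k$-clique problem is a graph query with $\binom k2$ atoms. Given $k$, search in a dovetailed fashion for a query $Q\in\mathcal C$ and for finite data that satisfy the conclusion of Lemma 4.1 for the corresponding $H$. That conclusion is decidable, and the search ends in a time that depends only on $k$. The construction of Theorem 4.2 is then an FPT reduction. ∎

Any multiplicative approximation of the number of answers decides whether an answer exists. So bounded threaded width is also the frontier for randomized FPT approximate counting, unless every problem in W[1] has a randomized FPT algorithm.

When the relations have bounded arity, the frontier has a purely graph-theoretic description. The inequalities may still be arbitrarily large.

**Corollary 4.4.** *Suppose that all skeleton edges in $\mathcal C$ have size at most $r$. Then $\mathsf{tsubw}$ is bounded on $\mathcal C$ if and only if both of the following are bounded:*

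1. *the treewidth of $G$;*
2. *the largest number of paths between two distinct ligament nodes that pairwise share no variable.*

*Proof.* Suppose that $\mathsf{tsubw}$, and hence $\lambda$, is bounded. Take $h(X)=|X|/r$, so that $|X|\le r\,c(X)$. The decomposition in Section 3.5 bounds the treewidth, and Lemma 3.10 bounds the number of paths.

Conversely, let $G$ have treewidth less than $k$, and let the second quantity be at most $p$. Given a routing with terminal law $\mu$, take a set $B$ of at most $k$ nodes that leaves only components of mass at most $1/2$. By Menger's theorem, applied repeatedly as in Section 3.5, a set $Y$ of at most $kp$ variables separates the ligament nodes of $B$ from each other.

A tied set that avoids $B\cup Y$ lies in one component of $G-Y$. That component has at most one ligament node of $B$, and the set stays connected without it. So the set lies in one component of $G-B$. It follows that the random set $X$ meets one of at most $k(p+1)$ variables with probability at least $1/2$. Thus $\lambda\le2k(p+1)$, and Theorem 3.6 applies. ∎

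### 4.3 FAQ-AI over an arbitrary semiring

Counts can be subtracted, so a single inequality can express an equation. Connected sets then play the role of tied sets.

**Theorem 4.5.** *For every query $Q$ with $w=\mathsf{subw}_\ell(Q)$,*
$$w\le\#\mathsf{subw}_\ell(Q)=O(w\log(2w)).\tag{7}$$
*Let $\mathcal C$ be recursively enumerable. If $\mathsf{subw}_\ell$ is bounded on $\mathcal C$, evaluation is FPT over every commutative semiring with unit-cost operations. Otherwise, counting answers is #W[1]-hard and min-plus evaluation is W[1]-hard, under FPT Turing reductions.*

*Proof.* By Lemma 3.2 and Theorem 3.6(a), $\lambda(Q^+)\le2w$. Apply Theorem 3.6(b) to $Q^+$. An edge that cuts a ligament of $Q$ also cuts the new ligament. So in the resulting TDs no ligament of $Q$ is cut, and these TDs are relaxed. This proves (7), and Theorem 2.2 gives the algorithm.

Now suppose that $\mathsf{subw}_\ell$ is unbounded. Then the queries $Q^+$ have unbounded threaded width. To decide $Q^+$, use the terms of its extra inequality as min-plus weights for $Q$, assigning each term to one relation that contains its variable. Then test whether the minimum is at most zero. Theorem 4.3 gives the hardness of min-plus evaluation.

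For counting, note that the tied sets of $Q^+$ are exactly the connected sets of $Q$. Apply Lemma 4.1 to $Q^+$, finding the query and the sets as in Theorem 4.3. Build the relations of Theorem 4.2 for the multicolored $k$-clique query, with $k\ge3$.

This time, give $L_S$ one term (5), with its own index $j$, for each assigned set $X$ and each pair $u,v\in X\cap S$. A tuple of the skeleton join has all $L_S=0$ exactly when each $d_X$ is constant on $X$. Such tuples correspond one-to-one to the cliques. Since the $L_S$ are integers,
$$\prod_S\mathbf 1_{L_S=0}=\prod_S\big(\mathbf 1_{L_S\le0}-\mathbf 1_{L_S+1\le0}\big).$$
Expanding the product expresses the number of cliques through $2^{|\mathcal E_\ell|}$ counting instances of $Q$. Counting multicolored cliques is #W[1]-hard. ∎

The case without ligaments bears on the width questions at the end of [1]. The parameters $\mathsf{subw}$ and $\#\mathsf{subw}$ can differ [5], and Lanzinger [12] bounded their ratio for restricted hypergraphs. By (7), the ratio is always $O(\log(2\,\mathsf{subw}))$. So counting is hard on recursively enumerable classes of unbounded $\#\mathsf{subw}$. Also, Marx's class of bounded submodular width and unbounded fractional hypertree width [14, 15] has bounded $\#\mathsf{subw}$.

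## 5 Applications to relational Machine Learning

In [1], FAQ-AI is used to carry out training steps polynomially faster than materializing the training join. We show that, for exact steps, this saving cannot turn a class with superpolynomial joins into a tractable one. Let $\rho^*$ denote the fractional edge cover number. When $\rho^*$ is bounded, the join can be materialized in polynomial time [17].

**Theorem 5.1.** *Let $\mathcal C$ be a recursively enumerable class of join queries with unbounded $\rho^*$, whose variables are rational-valued features. The following problems are W[1]-hard under FPT Turing reductions:*

1. *given three centers, decide whether some tuple of the join is nearest to the first;*
2. *given a linear model with an intercept, compute the exact gradient of its total hinge loss over the join, even when all labels are $+1$.*

*Proof.* Add two ligaments $S,S'$ equal to $V$ to each query. Every nonempty set of variables is now tied. By LP duality, there is a distribution $\mu$ on $V$ with $\mu(K)\le1/\rho^*$ for all $K\in\mathcal E_s$. Routing with $X=\{a,b\}$ gives $\lambda\ge\rho^*/2$. So Theorem 4.3 applies to the extended class. By (6), the answers of its hard instances are the join tuples with $L_S=0$.

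Let $n=|V|$. Rename each value $x$ of each variable $v$ to $\theta^S_v(x)+\eta_x$, using distinct rational offsets $\eta_x\in[0,1/(4n)]$. The coordinate sum $\sigma$ of a join tuple now lies in $[L_S,L_S+1/4]$. So $L_S=0$ exactly when $|\sigma|<1/2$, and $|\sigma|$ never equals $1/2$.

For the first problem, take the centers $\mathbf 0$ and $\pm(1/n,\dots,1/n)$. A tuple is nearest to $\mathbf 0$ exactly when $|\sigma|<1/2$.

For the second, set all coefficients to 1 and let $b\in\{1/2,3/2\}$ be the intercept. The loss $\sum\max(0,1-b-\sigma)$ is differentiable at these two models. Its derivative in $b$ is minus the number of tuples with $\sigma<1-b$. The two derivatives differ exactly when an answer exists. ∎

## 6 Conclusion

Assuming FPT ≠ W[1], two widths describe the tractable recursively enumerable classes of FAQ-AI queries without free variables. Threaded submodular width governs the Boolean problem. Relaxed submodular width governs counting and min-plus evaluation. The second is the first with one more inequality.

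Three questions remain. First, our reductions choose the functions $\theta^S_v$, as the FAQ-AI model allows. Fixed comparisons on shared attributes can be easier: unary relations with constraints $x_u\le x_v$ are solved greedily on every graph. We do not classify such queries. Second, the reductions use integers of $f(Q)\log N$ bits, so the frontier for integers written in unary may differ. Third, the widths locate the boundary of tractability, but we do not claim that they give the optimal exponent of any particular query.
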